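\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Crystallographic phase retrieval in the continuum]{Crystallographic phase retrieval in the continuum:\\ Gaussian densities with an unknown envelope}
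\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a density on the torus $\T^d$, $d\ge 2$, from the magnitudes of its Fourier coefficients, with no discretization and no generic change of basis. The density is drawn from a Gaussian law on an envelope $S$, which is a finite union of ellipsoids with connected interior and no translational or central symmetry. Suppose that $S$ fills less than half of the unit cell and does not touch its lattice translates. We prove that the magnitudes almost surely determine the density, up to sign, shift and reflection, among all real densities supported on a domain (the closure of a connected open set) of no greater volume. Thus only the volume of the envelope has to be known. When $S$ touches its translates we prove that the envelope is still determined. Both results rest on a rigidity theorem for stationary Gaussian fields on $\Z^d$ whose spectrum is such an envelope.
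\end{abstract}

\maketitle

\section{Introduction}
The phase problem of X-ray crystallography asks for a real density $f$ on the unit cell $\T^d=\R^d/\Z^d$, given its Bragg intensities $|\hat f(k)|^2$, where
$$\hat f(k)=\int f(\xi)e^{2\pi i k\cdot \xi}\,d\xi,\qquad k\in\Z^d .$$
Most mathematical work replaces the cell by a grid of $N$ points. Bendory and Edidin \cite{BE} conjectured that a generic signal occupying at most $N/2$ grid points is determined by its intensities, under a condition on the difference set of its support. Edidin and Suresh \cite{ES} proved the bound $N/2$ for signals that are sparse in a \emph{generic basis}. Crystallographers reach the same number by counting equations and unknowns. They expect a crystal to be determined by its intensities when the molecule fills less than half of the cell, even if the shape of the molecule is not known \cite{MA}.

In this paper we prove that prediction for a class of random densities on the torus itself. The densities with the same intensities as $f$ form an infinite-dimensional torus. We must intersect it with a union of infinite-dimensional subspaces, one for each possible support. The incidence varieties of \cite{ES} are not available, since all dimensions are infinite and there is no basis to vary. We replace them by a count of dimensions per reflection, and then show that this asymptotic count forces exact uniqueness.

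\subsection{Statement of the main result}
We write $|U|$ for the volume of $U$, so that $|\T^d|=1$, and we put $\br{z}=(1+|z|^2)^{1/2}$.

\begin{definition}
A \emph{domain} is the closure of a non-empty connected open subset of $\T^d$. An \emph{envelope} is the image $S\subset \T^d$ of a finite union of closed solid ellipsoids, such that the interior of $S$ is connected and the identity is the only map $\xi\mapsto\pm\xi+c$ that preserves $S$. The envelope is \emph{isolated} if it is the image of a compact subset of $\R^d$ that is disjoint from its non-zero lattice translates.
\end{definition}

Every envelope is a domain. Fix an envelope $S$, a smooth real function $f_0$ supported in $S$, a smooth function $\chi$ that is positive in the interior of $S$ and zero elsewhere, and a number $s\ge0$. Let $(\zeta_k)_{k\in\Z^d}$ be the Fourier coefficients of real white noise. They are standard complex Gaussians, independent except that $\zeta_{-k}=\overline{\zeta_k}$ (and $\zeta_0$ is real). Our random density is
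\begin{equation}\label{eq.model}
f=f_0+\chi G,\qquad \hat G(k)=\br{k}^{-s}\zeta_k .
\end{equation}

\begin{theorem}\label{thm.main}
Let $d\ge2$, let $S$ be an envelope with $|S|<1/2$, and let $f$ be given by \eqref{eq.model}. Almost surely, every real distribution $g$ on $\T^d$ with $|\hat g(k)|=|\hat f(k)|$ for all but finitely many $k\in\Z^d$ satisfies the following.
\begin{itemize}
\item[(i)] $|\supp g|\ge |S|$.
\item[(ii)] If $g$ is supported in a domain $K$ with $|K|\le|S|$, then $K=\pm S+c$ for some $c\in\T^d$.
\item[(iii)] Suppose that $S$ is isolated. If $g$ is supported in a domain of volume at most $|S|$, or in the $\varepsilon$-neighborhood of $S$, then $g(\xi)=\pm f(\pm\xi+c)$ for some signs and some $c\in\T^d$. Here $\varepsilon>0$ depends only on $S$ and $\chi$.
\end{itemize}
\end{theorem}

\begin{remark}
The random term plays the role of the word ``generic''. It can be made arbitrarily small by scaling $\chi$, and it has any prescribed number of derivatives if $s$ is large. If $s>d/2$ and $f_0=\chi$, then $f\ge0$ with positive probability, so the theorem also holds after conditioning on $f\ge 0$. No positivity or regularity is required of $g$.
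\end{remark}

\begin{remark}
Uniqueness cannot hold for every $f$, because $f_1*f_2$ and $f_1*f_2(-\,\cdot)$ have the same intensities. See \cite{NX} for further examples. When $d=1$, flipping zeros of $\hat f$ produces ambiguities even if $|\hat f|$ is known on all of $\R$ \cite{GKR}. The bound $1/2$ is where the dimension count breaks down: for $|S|>1/2$ the linearized problem at high frequencies has an infinite-dimensional kernel (Remark~\ref{rem.half}). We do not prove that exact uniqueness fails in that range.
\end{remark}

\subsubsection{Comparison with earlier results}
In a compactly supported wavelet basis, a density supported in $S$ has at most $(|S|+o(1))N$ non-zero coefficients among the $N=2^{jd}$ coefficients up to scale $j$. So $|S|<1/2$ is the continuum form of the bound in \cite[Theorem 1.1(ii)]{ES}. That theorem and its extension to semi-algebraic priors \cite{BDES} move the prior by a generic linear map, and they do not apply to a given support constraint. For random supports in the standard basis of a finite grid, Zhang and Zhang \cite{ZZ} prove generic local stability up to sparsity $N^{1-\delta}$, and global stability for non-negative signals on the given support up to sparsity of order $\sqrt N$. See also \cite{GR}.

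The classical theory in dimension $d\ge2$ \cite{Hayes,SH,GKR} starts from $|\hat f|$ on all of $\R^d$, or equivalently from the autocorrelation of a single molecule. The Bragg intensities give only the periodization of this autocorrelation. By the Brunn--Minkowski inequality, $S-S$ must overlap its lattice translates once $|S|>2^{-d}$, and Theorem~\ref{thm.main} allows any amount of overlap. To our knowledge the threshold $1/2$ in the continuum has so far been supported by counting arguments \cite{MSC,MA} and by computation \cite{KM}.

\subsection{Physical motivation}
Sayre \cite{Sayre} observed in 1952 that the Bragg peaks sample the diffraction pattern of a unit cell at only half of the Nyquist rate in each direction. Protein crystals usually do not diffract to atomic resolution, so the missing information must come from something other than atomicity. Much of the cell is filled with disordered solvent of nearly constant density. After this constant is subtracted, which changes only $\hat f(0)$, the density is supported in a molecular envelope, commonly modeled as a union of balls. In lattice coordinates these balls become ellipsoids.

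Millane and Arnal \cite{MA} measure the strength of this constraint by a ratio of data to unknowns, which equals $1/(2|S|)$ in the absence of symmetry. Kingston and Millane \cite{KM} phase crystals of high solvent content from the diffraction data and an estimate of the solvent fraction alone. Theorem~\ref{thm.main} gives a uniqueness theorem for an idealized form of this problem. The idealizations are that the data are exact and of unlimited resolution, that there is no space group symmetry, and, in part (iii), that neighboring molecules do not touch.

\subsection{Fourier phase retrieval and stationary fields}
At high frequencies the normalized coefficients $\br{k}^s\hat f(k)$ behave like the \emph{Wilson field} of $S$ (cf.\ \cite{Wilson}). This is the circularly symmetric stationary Gaussian field $X$ on $\Z^d$ with
$$\E\, X(k+j)\overline{X(k)}=\int\chi(\xi)^2e^{2\pi i j\cdot\xi}\,d\xi .$$
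The \emph{spectrum} of a stationary field is the support of its spectral measure, so $X$ has spectrum $S$. Write $e_c(k)=e^{2\pi i k\cdot c}$. In the next two statements $\chi$ may also be the indicator function of $S$.

\begin{theorem}\label{thm.field}
Let $d\ge2$ and let $X$ be the Wilson field of an envelope $S$ with $|S|<1/2$. Let $(X,Y)$ be stationary with $|Y(k)|=|X(k)|$ for all $k$, and suppose that the spectrum of $Y$ lies in a closed set $K$.
\begin{itemize}
\item[(i)] $|K|\ge|S|$.
\item[(ii)] If $K$ is a domain and $|K|\le |S|$, then either $K=S+c$ and $Y=\alpha e_cX$, or $K=-S+c$ and $Y=\alpha e_c\overline X$. Here $c\in\T^d$, and $\alpha$ is a random unimodular number that does not depend on $k$.
\end{itemize}
\end{theorem}

In particular, relative phases can be estimated from nearby magnitudes, whether or not the envelope is isolated.

\begin{corollary}\label{cor.local}
Let $X$ be as in Theorem~\ref{thm.field}. For every $j\in\Z^d$ and $\delta>0$ there are a finite set $\Lambda\subset\Z^d$ and a Lipschitz function $F\colon\R^\Lambda\to\CC$ such that, for all $k$,
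$$\E\,\Big|X(k+j)\overline{X(k)}-F\big((|X(k+l)|)_{l\in\Lambda}\big)\Big|^2<\delta .$$
\end{corollary}

The proof of Theorem~\ref{thm.field} follows a principle from graph rigidity \cite{Connelly,GHT}: a competitor of a generic point shares its tangent space in the space of measurements. In place of Sard's theorem we use entropy, through the fact that the information dimension of a Gaussian field is proportional to the volume of its spectrum (cf.\ \cite{GK}). We then recover $X$ from its tangent space by intersecting modulated copies of that space. This requires the exact nullity of the linearized problem on a slightly enlarged envelope, which we compute in Section~\ref{sec.linear} by degenerating to a grid of prime side.

Theorem~\ref{thm.field} cannot detect a perturbation of $f$ that is smoother than $f$, so Theorem~\ref{thm.main}(iii) needs two more steps. A density argument in the style of Landau \cite{Landau} shows that any disagreement of $|\hat g|$ and $|\hat f|$ \emph{between} the Bragg peaks would nearly double the nullity just computed. Finally we show that $\hat f$ is irreducible by adapting Ehrenpreis's proof of the Hartogs extension theorem \cite[Section 2.3]{HorSCV}.

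\section{Background on stationary fields and dimension}\label{sec.background}
For measurable $U\subset\T^d$ let $L_U\subset\ell^2=\ell^2(\Z^d)$ be the space of Fourier coefficient sequences of functions in $L^2(U)$, and let $P_U$ be the orthogonal projection onto it. Then $e_cL_U=L_{U+c}$, and complex conjugation maps $L_U$ to $L_{-U}$. Products of sequences are pointwise. We put $Q_n=\{-n,\dots,n\}^d$.

Let $W$ be a stationary field on $\Z^d$ with values in a finite-dimensional space. A \emph{covariant operator} is a uniformly bounded operator between finite powers of $\ell^2$ that depends measurably on $W$ and is conjugated by the shift when $W$ is shifted. The covariant operators on $(\ell^2)^m$ form a von Neumann algebra with the faithful normal trace
$$\Tr M=\E\sum_{i=1}^m\langle M\delta_{0,i},\delta_{0,i}\rangle ,$$
where $\delta_{0,i}$ is the unit vector at the origin of the $i$-th copy of $\ell^2$. A random closed subspace $V$ is \emph{covariant} if its projection is, and $\dim V$ is the trace of that projection. We use the following standard properties; see \cite[Chapters 1 and 9]{Luck}.

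\begin{proposition}\label{prop.dim}
Let $V,V'$ and $M$ be covariant.
\begin{itemize}
\item[(i)] $\dim L_U=|U|$, and $e_cV$ is covariant with $\dim e_cV=\dim V$.
\item[(ii)] If $V\subset V'$ then $\dim V\le\dim V'$, with equality only if $V=V'$ almost surely.
\item[(iii)] $\dim V=\dim(V\cap\ker M)+\dim\overline{MV}$.
\end{itemize}
\end{proposition}

We call $M=M(W)$ \emph{local} if it is a matrix whose entries are linear combinations of projections $P_U$ and of multiplications by $k\mapsto F(W(k))$, with $F$ bounded and continuous. Then $M(w)$ is defined for every deterministic sequence $w$. We say that $w$ \emph{has statistics} $W$ along $(n_j)$ if the law of $w(\cdot+k)$, with $k$ uniform in $Q_{n_j}$, converges weakly to the law of $W$.

\begin{proposition}\label{prop.local}
Let $M$ be local and let $M_n$ be its compression to $Q_n$.
\begin{itemize}
\item[(i)] $\dim\ker M(W)$ is upper semicontinuous in the law of $W$.
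\item[(ii)] $\E\tr\varphi(M_n^*M_n)/\#Q_n\to\Tr\varphi(M^*M)$ for every continuous $\varphi$.
\item[(iii)] If $w$ has statistics $W$ along $(n_j)$ and $\Pi$ is the projection onto $\ker M(w)$, then
$\limsup_j \tr(1_{Q_{n_j}}\Pi)/\#Q_{n_j}\le\dim\ker M(W)$.
\end{itemize}
\end{proposition}

\begin{proof}
We claim that $\Tr\varphi(M^*M)$ is continuous in the law of $W$, that (ii) holds, and that $\tr(1_{Q_{n_j}}\varphi(M(w)^*M(w)))/\#Q_{n_j}\to\Tr\varphi(M^*M)$. It suffices to treat polynomials $\varphi$. Replace each $1_U$ by a Fej\'er mean $q_U$. The operators then have finite range, their diagonal entries are bounded continuous functions of finitely many values of the field, and the three claims are clear.

To bound the error, replace the factors of a monomial one at a time from the right, and use the Hilbert--Schmidt norm after multiplying on the right by $1_{Q_n}$. The factors already replaced enlarge $Q_n$ by a bounded amount. So for large $n$ each replacement changes the normalized trace by at most $C\|1_U-q_U\|_{L^2}$, uniformly in the field. This proves the claims.

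Now let $\varphi\ge0$ decrease to the indicator function of $\{0\}$. This gives (i), and also (iii) because $\Pi\le\varphi(M(w)^*M(w))$.
\end{proof}

The next statement replaces the fact that the rank of a matrix can only drop under specialization. It is a form of the subharmonicity of the Fuglede--Kadison determinant \cite{Brown}.

\begin{proposition}\label{prop.pencil}
If $M_0,M_1$ are local, then $\dim\ker M_0\ge\int_0^1\dim\ker(M_0+e^{2\pi i\theta}M_1)\,d\theta$.
\end{proposition}

\begin{proof}
Let $M(t)=M_0+tM_1$ act on $(\ell^2)^m$. By the Cauchy--Binet formula, $\det(1+R\,M(t)_n^*M(t)_n)$ is a sum of squared moduli of polynomials in $t$ for each $R>0$. Its logarithm is therefore subharmonic. By Proposition~\ref{prop.local}(ii), the value of $\Tr\log(1+R\,M(t)^*M(t))$ at $t=0$ is at most its mean on the unit circle. After division by $\log R$, this function converges boundedly to $m-\dim\ker M(t)$ as $R\to\infty$.
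\end{proof}

Finally, we use Tao's form of Chebotar\"ev's theorem \cite{Tao}: if $p$ is prime and $\beta\colon\Z/p\to\CC$ is non-zero, then
\begin{equation}\label{eq.tao}
\#\supp\beta+\#\supp\hat\beta\ge p+1 .
\end{equation}

\section{The linearized problem and its reduction to a finite grid}\label{sec.linear}
From now on $d\ge2$ and $S$ is an envelope with $|S|<1/2$. For a stationary pair of fields $(a,b)$ and a compact set $B$, define
$$N_B(a,b)=\dim\{(h,h')\in L_{S+B}\oplus L_{-S+B} : bh=ah'\}.$$
This is the dimension of the kernel of the local operator
\begin{equation}\label{eq.M}
M(a,b)\colon(h,h')\mapsto\Big((1-P_{S+B})h,\ (1-P_{-S+B})h',\ \frac{bh-ah'}{1+|a|+|b|}\Big).
\end{equation}
It does not change if $a$ or $b$ is multiplied by a non-zero constant. When $(a,b)=(X,\overline X)$ there are obvious solutions $(\phi X,\phi\overline X)$, with $\phi\in L_B$ rapidly decreasing. The goal of this section is to show that they account for the whole dimension.

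\begin{proposition}\label{prop.key}
There is a convex polytope $B\subset\R^d$ with $0$ in its interior such that $N_{\eta B}(X,\overline X)\le|\eta B|$ for all sufficiently small $\eta>0$.
\end{proposition}

This statement is invariant under $\mathrm{GL}_d(\Z)$. It is also invariant under translation of $S$ by $c$, which replaces $(X,h,h')$ by $(e_cX,e_ch,e_{-c}h')$.

\subsection{Slices of an envelope}
Let $\pi\colon\T\times\T^{d-1}\to\T^{d-1}$ be the projection. Write $|\cdot|_1$ for length in a fiber of $\pi$, and put $\ell(\tau)=|S\cap\pi^{-1}(\tau)|_1$. The function $\ell$ is upper semicontinuous, so it attains its maximum $\ell^*>0$ on a non-empty set $\PP$.

\begin{lemma}\label{lem.slices}
After a change of coordinates in $\mathrm{GL}_d(\Z)$ and a translation, $\ell^*<1/2$, the set $\PP$ is finite, $0\in\PP$ and $0\in S$.
\end{lemma}

\begin{proof}
Choose a trigonometric polynomial $q\ge1_S$ with $\int q<1/2$, and a primitive vector $w\in\Z^d$ orthogonal to none of the non-zero frequencies of $q$. The mean of $q$ on each closed geodesic parallel to $w$ is $\int q$. Taking $w$ as the first basis vector gives $\ell^*<1/2$.

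For $\tau\in[0,1]^{d-1}$, the slice of $S$ over $\tau$ is the image of intervals $[x_i,y_i]$ with
$$0\le x_1\le 1,\qquad x_1\le y_1\le x_2\le\dots\le y_m\le x_1+1,\qquad [x_i,y_i]\times\{\tau\}\subset E_i ,$$
where $E_1,\dots,E_m$ are distinct lattice translates of the ellipsoids defining $S$. Only finitely many lists $(E_1,\dots,E_m)$ occur. For a fixed list, the displayed conditions on $(\tau,x,y)$ are convex and imply $\sum(y_i-x_i)\le\ell(\tau)$.

Suppose that two distinct maximizers of $\ell$ have the same list. The average of their configurations has total length $\ell^*$. By strict convexity, the endpoints of its $i$-th interval are interior to $E_i$. Since $\ell^*<1$, some $y_i$ can be increased, which is a contradiction. So $\PP$ is finite. Finally, translate a point of $S\cap\pi^{-1}(\PP)$ to the origin.
\end{proof}

For $\sigma\in\T^d$ and $\tau\in\PP$ put $E_\tau^\pm(\sigma)=(\pm S-\sigma)\cap\pi^{-1}(\tau)$. This set has length $\ell(\pm(\tau+\pi(\sigma)))$.

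\begin{lemma}\label{lem.pins}
There are a finite set $\Sigma\subset S$, points $c_0,\dots,c_m\in\Sigma$, and a convex polytope $B$ with $0$ in its interior, with the following properties.
\begin{itemize}
\item[(a)] The sets $\PP+\pi(\sigma)$, $\sigma\in\Sigma$, are pairwise disjoint.
\item[(b)] For small $\eta>0$, no $\xi$ satisfies $\xi+\Sigma\subset-S+\eta B$, and $\xi+\Sigma\subset S+\eta B$ implies $\xi\in\eta B$.
\item[(c)] For each $E=E_\tau^\pm$, each $i<m$ and each $\sigma\in\Sigma$,
$$|E(c_i)\cup E(c_{i+1})|_1<\ell^*,\qquad\Big|E(\sigma)\cup\bigcap_jE(c_j)\Big|_1<\ell^* .$$
\end{itemize}
\end{lemma}

\begin{proof}
Call a set \emph{admissible} if it satisfies (a) and $|E_\tau^\pm(\sigma)|_1<\ell^*$ for all of its points $\sigma$. A point can be added to a finite admissible set as long as its image under $\pi$ avoids finitely many values.

Almost every point of $\partial S$ is \emph{regular}, meaning that near it $S$ coincides with a single ellipsoid. The outer normals at regular points fill a non-empty open subset of the sphere, and their integral over $\partial S$ vanishes by the divergence theorem. So every non-zero vector has positive inner product with one of them. By compactness there are regular points $\sigma_1,\dots,\sigma_r$, with normals $\nu_j$, such that
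$$B=\{\xi\in\R^d:\xi\cdot\nu_j\le1\text{ for all }j\}$$
is bounded. Moving them slightly, we may assume that they form an admissible set. Near $\sigma_j$ the set $S$ lies on one side of its tangent plane. Hence there is $r_0>0$ such that, for $|\xi|<r_0$ and small $\eta$, the condition $\xi+\sigma_j\in S+\eta B$ implies $\xi\cdot\nu_j\le\eta$.

Extend $\{\sigma_j\}$ to a countable admissible set $\Sigma_\infty$ that is dense in $S$. If $\xi+S\subset\pm S$, then equality holds, because the two sets have the same volume and are the closures of their interiors. Then $\xi=0$ and the sign is $+$. By compactness there is a finite $\Sigma_0\subset\Sigma_\infty$ containing the $\sigma_j$, such that $\xi+\Sigma_0\not\subset-S$ for all $\xi$ and $\xi+\Sigma_0\not\subset S$ for $|\xi|\ge r_0$. The same holds with $\pm S+\eta B$ in place of $\pm S$ when $\eta$ is small. So (b) holds for every $\Sigma\supset\Sigma_0$.

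Let $\delta>0$ be the minimum of $\ell^*-|E_\tau^\pm(\sigma)|_1$ over $\sigma\in\Sigma_0$, $\tau\in\PP$ and both signs. Let $\lambda(\tau)$ be the length of the longest arc in the slice of $S$ over $\tau$, and let $\lambda^*>0$ be the essential supremum of $\lambda$. Choose $\tau_*$ with $\lambda(\tau_*)>\lambda^*/(1+\delta)$ such that
$$\lambda(\pm(\tau+\tau_*))\le\lambda^*\quad\text{and}\quad\pm(\tau+\tau_*)\notin\PP\qquad\text{for all }\tau\in\PP .$$
This is possible because the displayed conditions exclude only a null set. Let $I$ be a longest arc in the slice over $\tau_*$. The set $\bigcap_{c\in I}E_\tau^\pm(c)$ consists of the $\xi\in\pi^{-1}(\tau)$ with $\xi+I\subset\pm S$. Each component $J$ of the slice of $\pm S$ over $\tau+\tau_*$ contributes $(|J|_1-|I|_1)_+\le\delta|J|_1$ to its length, which is therefore at most $\delta/2$. Also $|E_\tau^\pm(c)|_1<\ell^*$ for $c\in I$.

It follows that (c) holds for $\Sigma=\Sigma_0\cup\{c_0,\dots,c_m\}$ if the $c_i$ subdivide $I$ finely enough. The lengths in (c) are upper semicontinuous in $(c_0,\dots,c_m)$, since $S$ is compact. So we may move the $c_i$ into $\Sigma_\infty$, which gives (a).
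\end{proof}

\subsection{A statement for finite grids}
For a prime $p$ let $\Gamma=(p^{-1}\Z/\Z)^d$ and $V_\pm=\Gamma\cap(\pm S+\eta B)$. We write $\CC^V$ for the functions on $\Gamma$ supported in $V$. For $a\in\CC^{\Gamma\cap S}$ put
$$\mathcal K_\eta(a)=\{\rho\in\CC^{V_-}: a*\rho\in\CC^{V_+}\}.$$

\begin{lemma}\label{lem.grid}
Let $0<\eta<\eta'$ be sufficiently small. For all large primes $p$ and generic $a\in\CC^{\Gamma\cap S}$, we have $\dim_\CC\mathcal K_\eta(a)\le\#(\Gamma\cap\eta'B)$.
\end{lemma}

\begin{proof}
Let $A=\Gamma\cap S\cap\pi^{-1}(0)$ and $\mu=\#A=p\ell^*+O(1)$, so $\mu<p/2$. Choose a non-zero $a_0\in\CC^A$ whose Fourier transform along the fiber vanishes at $\mu-1$ points. By \eqref{eq.tao} it has no other zeros. We will use the following fact.
\begin{itemize}
\item[(U)] If $\alpha,\beta$ are functions on one fiber of $\Gamma$ with $\beta=a_0*\alpha$, $\#\supp\beta<\mu$ and $\#\supp\alpha\le p/2$, then $\alpha=\beta=0$.
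\end{itemize}
Indeed $\hat\beta$ has at least $\mu-1$ zeros, so $\beta=0$ by \eqref{eq.tao}. Then $\hat\alpha$ is supported on $\mu-1$ points, so $\alpha=0$ by \eqref{eq.tao} again.

For $\sigma\in\Sigma$ let $\tilde\sigma$ be a nearest point of $\Gamma\cap S$. Then $\tilde\sigma\to\sigma$ as $p\to\infty$. A compact subset of a circle of length less than $\ell^*$ has a neighborhood that is a finite union of arcs of total length less than $\ell^*$. So by compactness and Lemma~\ref{lem.pins}(a),(c), we can choose a small open neighborhood $O$ of $\PP$, then $\eta$ small and $p$ large, so that the following hold.
\begin{enumerate}
\item The sets $O+\pi(\tilde\sigma)$, $\sigma\in\Sigma$, are pairwise disjoint.
\item Every fiber of $V_-$ has at most $p/2$ points, and the fibers of $V_+$ over the complement of $O$ have fewer than $\mu$ points.
\item For $\tau\in O$ put $\tilde E^\pm(\sigma)=(V_\pm-\tilde\sigma)\cap\pi^{-1}(\tau)$. Then $\tilde E^\pm(c_i)\cup\tilde E^\pm(c_{i+1})$ and $\tilde E^\pm(\sigma)\cup\bigcap_j\tilde E^\pm(c_j)$ have fewer than $\mu$ points.
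\end{enumerate}

Put $a_1=\sum_{\sigma\in\Sigma}\delta_{\tilde\sigma}$, and let $\kappa$ be the dimension of $\mathcal K_\eta(a_0+ta_1)$ for generic $t$. The kernel of a matrix over $\CC[t]$ is a direct summand. Hence the constant terms of the polynomial solutions $\rho+t\rho_1+\cdots$ form a space of dimension $\kappa$. For such a solution,
\begin{equation}\label{eq.firstorder}
\rho,\rho_1\in\CC^{V_-},\qquad a_0*\rho\in\CC^{V_+},\qquad a_1*\rho+a_0*\rho_1\in\CC^{V_+}.
\end{equation}
It suffices to show that \eqref{eq.firstorder} forces $\supp\rho\subset\eta'B$.

Convolution with $a_0$ preserves fibers. So by (2) and (U), $\rho$ vanishes over the complement of $O$. Fix $\tau\in O\cap\pi(\Gamma)$ and let $\rho_\tau$ be the restriction of $\rho$ to the fiber over $\tau$. Restrict the last condition of \eqref{eq.firstorder} to the fiber over $\tau+\pi(\tilde\sigma)$ and translate by $-\tilde\sigma$. By (1) only the term $\delta_{\tilde\sigma}$ of $a_1$ contributes, and we obtain
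$$\rho_\tau=\beta_\sigma-a_0*\alpha_\sigma,\qquad\supp\alpha_\sigma\subset\tilde E^-(\sigma),\quad\supp\beta_\sigma\subset\tilde E^+(\sigma).$$
Apply (U) and (3) to the differences of these representations. First, the pairs $(\alpha_{c_i},\beta_{c_i})$ all equal one pair $(\alpha,\beta)$, whose entries are supported in $\bigcap_j\tilde E^-(c_j)$ and $\bigcap_j\tilde E^+(c_j)$. Second, $(\alpha_\sigma,\beta_\sigma)=(\alpha,\beta)$ for every $\sigma\in\Sigma$.

For large $p$ we have $\sigma-\tilde\sigma\in(\eta'-\eta)B$. Thus each $\xi\in\supp\alpha$ satisfies $\xi+\Sigma\subset-S+\eta'B$, and each $\xi\in\supp\beta$ satisfies $\xi+\Sigma\subset S+\eta'B$. By Lemma~\ref{lem.pins}(b), $\alpha=0$ and $\rho_\tau=\beta$ is supported in $\eta'B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.key}}
Write $N=N_{\eta B}$. Proposition~\ref{prop.pencil} applies to any pencil $(a'+ta'',b'+tb'')$ of jointly stationary fields, if we use the denominator $1+|a'|+|a''|+|b'|+|b''|$ in \eqref{eq.M}.

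Let $X_1,X_2$ be independent copies of $X$, and consider $(a,b)=(X_1+tX_2,\overline{X_2}+t\overline{X_1})$. For $|t|=1$ the field $a/\sqrt2$ has the law of $X$, and $b=t\overline a$. Hence
$$N(X,\overline X)\le N(X_1,\overline{X_2}).$$
Next write $X_i=X_i'+X_i''$ as a sum of independent circularly symmetric stationary Gaussian fields. For $|t|=1$ the pair $(X_1'+tX_1'',\overline{X_2'}+t\overline{X_2''})$ has the law of $(X_1,\overline{X_2})$. Hence $N(X_1,\overline{X_2})\le N(X_1',\overline{X_2'})$.

Up to a constant factor, the spectral density of $X_i'$ can be any non-zero bounded non-negative function with compact support in the interior of $S$. Let these densities converge weakly to $\sum_{\gamma\in\Gamma\cap S}\delta_\gamma$ and to $\delta_0$. Proposition~\ref{prop.local}(i) gives
$$N(X,\overline X)\le N(\hat a,b),\qquad\hat a=\sum_{\gamma\in\Gamma\cap S}a(\gamma)e_\gamma ,$$
where the numbers $a(\gamma)$ and $b$ are independent standard complex Gaussians. Almost surely $b\neq0$ and $a$ is generic.

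On the torus, the equation $bh=\hat ah'$ is a convolution equation that decouples over the cosets $\xi+\Gamma$, $\xi\in[0,1/p)^d$. Let $\eta<\eta_1<\eta'$. For large $p$, translation by $-\xi$ embeds the solution space on $\xi+\Gamma$ into $\mathcal K_{\eta_1}(a)$. By stationarity we may compute $N(\hat a,b)$ by averaging the diagonal entries of the kernel projection over $k\in\{0,\dots,p-1\}^d$. By orthogonality of the characters of $\Gamma$, this average is the integral over $\xi$ of the dimension of the solution space. Lemma~\ref{lem.grid} now gives $N(\hat a,b)\le p^{-d}\,\#(\Gamma\cap\eta'B)$. Let $p\to\infty$ and then $\eta'\to\eta$. \qed

\section{Phase retrieval for stationary fields -- proof of Theorem \ref{thm.field}}
Put $u=X/|X|$ and $v=Y/|Y|$. Define $\Phi(h,h')=\overline uh+uh'$ and
$$T=\overline{\Phi(L_S\oplus L_{-S})},\qquad T'=\overline{\overline vL_K+vL_{-K}},$$
where the long bars denote closures. These are the complexified tangent spaces to the sets of magnitudes at $X$ and at $Y$. By Proposition~\ref{prop.key},
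\begin{equation}\label{eq.kerPhi}
\dim\big(\ker\Phi\cap(L_{S+\eta B}\oplus L_{-S+\eta B})\big)\le|B|\eta^d
\end{equation}
for small $\eta$. Letting $\eta\to0$, we see that $\Phi$ is injective on $L_S\oplus L_{-S}$ and that $\dim T=2|S|$.

\begin{remark}\label{rem.half}
If instead $|S|>1/2$, Proposition~\ref{prop.dim}(iii) shows that the kernel of $\Phi$ on $L_S\oplus L_{-S}$ has dimension at least $2|S|-1>0$.
\end{remark}

\subsection{Comparison of tangent spaces}

\begin{lemma}\label{lem.entropy}
$\dim\overline{T+T'}\le2|K|$.
\end{lemma}

\begin{proof}
Replacing $K$ by a small closed neighborhood enlarges $T'$ and changes $|K|$ arbitrarily little. So we may assume that the spectrum of $Y$ lies in the interior of $K$. Consider the real-linear operator
$$A(x,y)=\Big((1-P_S)x,\ (1-P_K)y,\ \frac{\Re(\overline Xx)}{\br X}-\frac{\Re(\overline Yy)}{\br Y}\Big).$$
In the coordinates $(x,\overline x,y,\overline y)$ its complexification is a local operator with kernel
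$$\{(h,h',g,g')\in L_S\oplus L_{-S}\oplus L_K\oplus L_{-K}:\ \overline uh+uh'=\overline vg+vg'\}.$$
This kernel has dimension $\nu=2|S|+2|K|-\dim\overline{T+T'}$. We must show that $\nu\ge2|S|$.

Let $q=\#Q_n$, and let $W\in\R^{4q}$ be the restriction of $(X,Y)$ to $Q_n$. Let $W^\delta$ be obtained by rounding each coordinate down to $\delta\Z$. With $\mathsf H$ denoting Shannon entropy, put $\mathsf h(\delta)=\limsup_n\mathsf H(W^\delta)/q<\infty$. Fix a small $\epsilon>0$.

\emph{Lower bound.} Choose a compact $U$ in the interior of $S$ with $|U|>|S|-\epsilon$. Then $\chi^2\ge c1_U$ for some $c>0$. By Proposition~\ref{prop.local}(ii) applied to $P_U$, the covariance matrix of $X|_{Q_n}$ has at least $(|S|-\epsilon)q$ eigenvalues above $c/2$ for large $n$. Each rounding cell lies in a ball of radius $2\delta\sqrt q$. Projecting to the corresponding eigenvectors, we see that the cell has probability at most $(C_\epsilon\delta)^{2(|S|-\epsilon)q}$ for small $\delta$. Therefore
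\begin{equation}\label{eq.lower}
\mathsf h(\delta)\ge2(|S|-\epsilon)\log(1/\delta)-C_\epsilon .
\end{equation}

\emph{Upper bound.} By Proposition~\ref{prop.local}(ii) there is $\varrho>0$ such that, for large $n$, the expected number of eigenvalues of $(A_n^*A_n)^{1/2}$ below $2\varrho$ is at most $(\nu+\epsilon)q$. Let $A_n^\delta$ be $A_n$ with its coefficients evaluated at $W^\delta$. The function $z\mapsto\br z$ has bounded second derivatives, so $\|A_n^\delta-A_n\|\le C\delta$. Let $V\subset\R^{4q}$ be spanned by the right singular vectors of $A_n^\delta$ with singular value below $\varrho$, including the kernel. Then $V$ is determined by $W^\delta$, and $\E\dim_\R V\le(\nu+\epsilon)q$ for small $\delta$.

Put $\Delta=W-W^\delta$. We claim that
\begin{equation}\label{eq.linearize}
A_n^\delta\Delta=R+R',\qquad R\text{ is determined by }W^\delta,\qquad\E\|R'\|^2\le C\delta^4q+o(q).
\end{equation}
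For the third component this is Taylor's formula applied to $\br X=\br Y$. For the second, let $\mu_Y$ be the spectral measure of $Y$. Then
$$\frac1q\,\E\|(1-P_K)(1_{Q_n}Y)\|^2=\int\frac1q\,\|(1-P_K)(1_{Q_n}e_\xi)\|^2\,d\mu_Y(\xi)\to0 ,$$
because the integrand is the mass outside $K$ of a Fej\'er kernel centered at $\xi$. The first component is treated in the same way. This proves \eqref{eq.linearize}.

By \eqref{eq.linearize}, $W^\delta$ determines the component of $\Delta$ in $V^\perp$ up to an error $\|R'\|/\varrho$. The component in $V$ has norm at most $2\delta\sqrt q$. It is therefore within $2\delta^2\sqrt q$ of a point $J$ in a net of cardinality at most $(3/\delta)^{\dim V}$. So there is a function $\widetilde W$ of $(W^\delta,J)$ with $\E\|W-\widetilde W\|^2\le C_\epsilon\delta^4q$ for large $n$. The integer vector $(W^{\delta^2}-\widetilde W^{\delta^2})/\delta^2$ has second moment $O_\epsilon(q)$, and hence entropy $O_\epsilon(q)$. The chain rule gives
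$$\mathsf h(\delta^2)\le\mathsf h(\delta)+(\nu+\epsilon)\log(1/\delta)+C_\epsilon$$
for all small $\delta$. Iterating along $\delta_j=\delta_0^{2^j}$, we get $\limsup_j\mathsf h(\delta_j)/\log(1/\delta_j)\le\nu+\epsilon$. Comparing with \eqref{eq.lower} and letting $\epsilon\to0$ gives $\nu\ge2|S|$.
\end{proof}

\subsection{Recovering the field from its tangent space}
For $C\subset\T^d$ put $D_\pm(C)=\{\xi:\xi+C\subset\pm S\}$. These sets are compact.

\begin{lemma}\label{lem.intersect}
Let $C\subset\T^d$ be a polygonal path, and let $V$ be a covariant subspace with $e_cV\subset T$ for all $c\in C$. Then $V\subset V_0:=\overline{\Phi(L_{D_+(C)}\oplus L_{D_-(C)})}$.
\end{lemma}

\begin{proof}
The operator $\Phi$ commutes with each $e_c$. So $V_0$ also satisfies the hypothesis, and $\dim V_0=|D_+(C)|+|D_-(C)|$. Replacing $V$ by $\overline{V+V_0}$, it suffices to show that $\dim V\le\dim V_0$.

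Choose equally spaced points $c_0,\dots,c_m$ along $C$. Then $c_i-c_{i+1}\in\eta B$ with $\eta=O(1/m)$. Let $\mathcal Z$ be the space of tuples $(z_0,\dots,z_m)$ with
$$z_i\in L_{S-c_i}\oplus L_{-S-c_i},\qquad\Phi z_0=\dots=\Phi z_m\in V .$$
The map $(z_i)\mapsto(\Phi z_i)$ is injective on the direct sum of the spaces $L_{S-c_i}\oplus L_{-S-c_i}$. The closure of its range is $\bigoplus_ie_{-c_i}T$, which contains the diagonal copy of $V$. Compose this map with the projection orthogonal to that copy. Proposition~\ref{prop.dim}(iii) then gives $\dim\mathcal Z=\dim V$.

On $\mathcal Z$, each difference $z_i-z_{i+1}$ lies in $\ker\Phi\cap e_{-c_i}(L_{S+\eta B}\oplus L_{-S+\eta B})$. If all the differences vanish, then $z_0$ lies in every $L_{S-c_i}\oplus L_{-S-c_i}$. Hence by \eqref{eq.kerPhi},
$$\dim V\le\Big|\bigcap_i(S-c_i)\Big|+\Big|\bigcap_i(-S-c_i)\Big|+m|B|\eta^d .$$
Let $m\to\infty$ through powers of $2$. The two intersections decrease to $D_\pm(C)$, and the last term tends to $0$ because $d\ge2$.
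\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.field}]
Since $\dim T=2|S|$, Lemma~\ref{lem.entropy} gives (i). If $|K|\le|S|$, it also gives $|K|=|S|$ and $T'\subset T$.

Let $K$ be the closure of a connected open set $\Omega$. Choose polygonal paths $C_1\subset C_2\subset\cdots$ in $\Omega$ with dense union, and open balls $U_j$ about $0$ with $C_j+U_j\subset\Omega$. For $c\in C_j$ we have $e_c\overline vL_{U_j}\subset T'\subset T$. By Lemma~\ref{lem.intersect},
\begin{equation}\label{eq.inclusion}
\overline vL_{U_j}\subset\overline{\overline uL_{D_+(C_j)}+uL_{D_-(C_j)}} .
\end{equation}
In particular $D_+(C_j)\cup D_-(C_j)\ne\emptyset$. These compact sets decrease to $D_+(K)\cup D_-(K)$, so $\xi+K\subset\pm S$ for some $\xi$ and some sign. Equality holds because $|K|=|S|$ and $S$ is the closure of its interior.

Now conjugate $Y$ if necessary, and multiply it by a character and by an independent uniform phase. This preserves stationarity and lets us assume that $K=S$. Then $D_-(C_j)=\emptyset$ for large $j$, and $D_+(C_j)$ decreases to $\{0\}$. By \eqref{eq.inclusion}, $u\overline vL_{U_j}\subset L_{D_+(C_j)}$ for large $j$.

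The bounded sequence $u\overline v$ is the Fourier transform of a distribution. We have shown that the convolution of this distribution with any test function on $U_j$ is supported in $D_+(C_j)$. So the distribution is supported at $0$. Thus $u\overline v$ is a bounded polynomial in $k$, hence a constant, and $Y=\alpha X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.local}]
Let $Y$ be a conditionally independent copy of $X$ given the field $|X|$. The pair $(X,Y)$ is stationary, so $Y=\alpha X$ by Theorem~\ref{thm.field} with $K=S$. Hence $X(j)\overline{X(0)}$ has conditional variance zero, and it is a square-integrable function of $|X|$. Lipschitz functions of finitely many coordinates are dense among such functions. Stationarity gives the statement for all $k$.
\end{proof}

\section{Phase retrieval for densities -- proof of Theorem \ref{thm.main}}
\subsection{Passing to a stationary field}
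Call $g$ a \emph{competitor} if it is a real distribution with $|\hat g(k)|=|\hat f(k)|$ outside a finite set. Put $x(k)=\br k^s\hat f(k)$ and $y(k)=\br k^s\hat g(k)$ outside that set, and $x(k)=y(k)=0$ on it.

\begin{lemma}\label{lem.limit}
Almost surely, the following holds for every competitor $g$. Along some subsequence, $(x,y)$ has stationary statistics $(X,Y)$, where $X$ is the Wilson field, $|Y|=|X|$, and the spectrum of $Y$ lies in $\supp g$.
\end{lemma}

\begin{proof}
Almost surely $\zeta_k=O(\br k^{1/2})$. The $\zeta_k$ are independent on each of the half-spaces $\pm k_1>0$. By the strong law of large numbers, $\zeta$ almost surely has the statistics of an independent Gaussian field, and it has bounded mean squares on the cubes $Q_n$. Truncating the rapidly decreasing sequence $\hat\chi$, we see that $\hat\chi*\zeta$ has statistics $X$ and bounded mean squares. The same holds for $x$, because the inequality
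\begin{equation}\label{eq.weights}
\big|\br k^s\br{k-j}^{-s}-1\big|\le C\br j^{s+1}\br k^{-1}
\end{equation}
shows that $x(k)-(\hat\chi*\zeta)(k)\to0$.

Since $|y|=|x|$, the empirical laws of $(x,y)$ are tight. Any limit $(X,Y)$ is stationary with $|Y|=|X|$. Let $\psi$ be smooth and vanish near $\supp g$. Then $\hat\psi*\hat g=0$, so $(\hat\psi*y)(k)\to0$ by \eqref{eq.weights}. Truncating $\hat\psi$ and passing to the limit gives $\hat\psi*Y=0$. Thus $\psi$ vanishes almost everywhere for the spectral measure of $Y$.
\end{proof}

Parts (i) and (ii) of Theorem~\ref{thm.main} follow from this lemma and Theorem~\ref{thm.field}. For the rest of the section $S$ is isolated. By (ii), after translating and reflecting $g$, it is enough to prove (iii) for competitors supported in the closed $\varepsilon$-neighborhood $S^\varepsilon$. We regard $S$ and its small neighborhoods as subsets of $\R^d$. Then $\hat f$ and $\hat g$ extend to entire functions on $\CC^d$.

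\subsection{Recovering the intensity between the Bragg peaks}

\begin{proposition}\label{prop.sayre}
There is $\varepsilon>0$, depending only on $S$ and $\chi$, such that almost surely every competitor $g$ supported in $S^\varepsilon$ satisfies $|\hat g|=|\hat f|$ on all of $\R^d$.
\end{proposition}

We need a supply of band-limited functions that are exponentially concentrated in the cube $R_n=[-n,n]^d$, and that do not concentrate where a given entire function is small.

\begin{lemma}\label{lem.landau}
Let $B'$ be a convex body with $0$ in its interior, and let $\epsilon,J>0$. Let $F\not\equiv0$ be entire with $|F(z)|\le C\br z^Ce^{C|\Im z|}$. There is $\gamma>0$ such that for all large $n$ there is a space $\mathcal W_n$ of Fourier transforms of smooth functions supported in $B'$, with $\dim_\CC\mathcal W_n\ge(|B'|-\epsilon)\#Q_n$, whose elements satisfy
$$|\phi(t)|\le e^{-\gamma n}\br t^{-J}\|\phi\|\quad(t\in\R^d\setminus R_n),\qquad\|F\phi\|_{L^2(R_n)}\ge e^{-\gamma n/2}\|\phi\| .$$
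Here $\|\phi\|$ is the norm in $L^2(\R^d)$.
\end{lemma}

\begin{proof}
We may assume that $J>d$. Fix a small $\delta>0$ and put $R=(1-\delta)R_n$. Let $\theta$ be the Fourier transform of a smooth function supported in $\delta B'$, with $0\le\theta\le\theta(0)=1$. Choose $t_0$ so that $\theta(t)\le1/(2\br t)$ for $|t|\ge t_0$. Put
$$m=\lfloor\delta n/t_0\rfloor,\qquad\kappa=1_R*\theta(\cdot/m)^m .$$
Then $\kappa$ is the Fourier transform of a smooth function supported in $\delta B'$. For large $n$ we have $\kappa\ge c>0$ on $R$, and $\kappa(t)\le e^{-2\gamma n}\br t^{-J}$ outside $R_n$, where $c$ and $\gamma$ do not depend on $n$.

Let $\mathcal V_n$ consist of the products $q\kappa$, where $q$ is a trigonometric polynomial with period cube $R$ and frequencies in $(1-\delta)B'$. Its dimension is $((1-\delta)^{2d}|B'|+o(1))\#Q_n$. Since $\sup|q|\le C\|q\|_{L^2(R)}\le C'\|q\kappa\|$, the first inequality holds on $\mathcal V_n$.

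Next we show that
\begin{equation}\label{eq.logint}
\int_{R_n}\log^-|F|=o(n^{d+1}).
\end{equation}
Choose $t_1\in\R^d$ and $r_1>0$ such that $F$ has no zero in the closed complex ball of radius $r_1$ about $t_1$. Take $C$ to be an integer. For real unit vectors $\omega$, the functions $F(t_1+\lambda\omega)e^{iC\lambda}(\lambda+i)^{-C}$ are uniformly bounded in the upper half-plane. The Poisson--Jensen inequality at $\lambda=ir_1$ bounds $\int_\R\log^-|F(t_1+r\omega)|\br r^{-2}dr$ uniformly in $\omega$. Integrating over $\omega$ gives $\int_{\R^d}\log^-|F(t)|\br t^{-d-1}dt<\infty$, which implies \eqref{eq.logint}.

Put $w=\min(1,|F|^2)$ on $R_n$ and $w=1$ elsewhere. Let $(\phi_j)$ be an orthonormal basis of $\mathcal V_n$ that diagonalizes the form $\int w|\phi|^2$, with eigenvalues $\lambda_j\le1$. Bessel's inequality gives $\sum_j|\phi_j(t)|^2\le|B'|$. By Jensen's inequality and \eqref{eq.logint},
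$$\sum_j\log(1/\lambda_j)\le\int\log(1/w)\sum_j|\phi_j|^2=o(n^{d+1}).$$
So all but $o(n^d)$ of the $\lambda_j$ are at least $e^{-\gamma n/2}$. Let $\mathcal W_n$ be the span of the corresponding $\phi_j$. On this space $\|F\phi\|^2_{L^2(R_n)}\ge(e^{-\gamma n/2}-Ce^{-2\gamma n})\|\phi\|^2$, which gives the second inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.sayre}]
Rescale the polytope of Proposition~\ref{prop.key} so that $N_B(X,\overline X)\le|B|$ and the sets $\pm S+B$ inject into $\T^d$. Let $B'$ be the dilate of $B$ with $|B'|=0.9|B|$. Choose $\varepsilon>0$ so small that $\pm S^\varepsilon+B'\subset\pm S+B$, and that
\begin{equation}\label{eq.threehalves}
N_B(X,\overline Y)\le\tfrac32|B|
\end{equation}
for every stationary pair $(X,Y)$ in which $|Y|=|X|$ and $Y$ has spectrum in $S^\varepsilon$.

To see that this is possible, suppose there were counterexamples to \eqref{eq.threehalves} with $\varepsilon\to0$, and take a weak limit. Covariances converge because $|Y|=|X|$, so the limit $Y$ has spectrum in $S$. By Theorem~\ref{thm.field}, $Y=\alpha X$. Then $N_B(X,\overline Y)=N_B(X,\overline X)\le|B|$, which contradicts Proposition~\ref{prop.local}(i).

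Let $g$ be a competitor supported in $S^\varepsilon$. Let $\Pi$ be the projection onto the kernel of the operator $M(x,\overline y)$ of \eqref{eq.M}. By Lemma~\ref{lem.limit}, Proposition~\ref{prop.local}(iii) and \eqref{eq.threehalves},
\begin{equation}\label{eq.upperPi}
\liminf_n\ \tr(1_{Q_n}\Pi)/\#Q_n\le\tfrac32|B| .
\end{equation}

Put $F(z)=\hat f(z)\hat f(-z)-\hat g(z)\hat g(-z)$. On $\R^d$ this equals $|\hat f|^2-|\hat g|^2$. Suppose that $F\not\equiv0$, and take $\mathcal W_n$ from Lemma~\ref{lem.landau} with $\epsilon=0.1|B|$ and $J$ large. For $\phi,\psi\in\mathcal W_n$ define functions on $\R^d$ by
$$h=\phi\hat f+\psi\hat g,\qquad h'=\phi\overline{\hat g}+\psi\overline{\hat f}.$$
They are Fourier transforms of smooth functions supported in $S+B$ and $-S+B$. In particular their norms in $L^2(\R^d)$ and in $\ell^2(\Z^d)$ agree. Moreover
\begin{equation}\label{eq.cramer}
\overline{\hat f}h-\hat gh'=\phi F,\qquad\hat fh'-\overline{\hat g}h=\psi F .
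\end{equation}
At each $k\in\Z^d$ either $F(k)=0$ or $x(k)=y(k)=0$. So by the second identity, the restriction of $(h,h')$ to $\Z^d$ lies in $\ker M(x,\overline y)$.

The functions $\hat f$ and $\hat g$ grow polynomially on $\R^d$. Hence \eqref{eq.cramer} and Lemma~\ref{lem.landau} give
$$\|(h,h')\|_{\ell^2(\Z^d)}\ge n^{-C}e^{-\gamma n/2}(\|\phi\|+\|\psi\|),\qquad\|(h,h')\|_{\ell^2(\Z^d\setminus Q_n)}\le Ce^{-\gamma n}(\|\phi\|+\|\psi\|).$$
The kernel thus contains a space of dimension $2\dim\mathcal W_n\ge1.6|B|\,\#Q_n$ whose unit vectors have mass $1-o(1)$ in $Q_n$. So $\tr(1_{Q_n}\Pi)\ge(1.6-o(1))|B|\,\#Q_n$, which contradicts \eqref{eq.upperPi}.
\end{proof}

\subsection{Irreducibility of the Fourier transform}
Translate $S$ so that $0$ is an interior point, and put
$$H(z)=\max_{\xi\in S}(-2\pi\,\xi\cdot\Im z)\ \ge\ c|\Im z| .$$
By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{HorI}, $\hat f$ and its derivatives of order at most two are bounded by $\Lambda\br z^Ce^{H(z)}$. Here $\Lambda$ is random and $C$ is not. Call a function $w\ge0$ \emph{moderate} if for every $\epsilon>0$ it satisfies a bound $w(z)\le C_\epsilon\br z^{C_\epsilon}e^{\epsilon|\Im z|}$. Products of moderate functions are moderate, and so are their suprema over unit balls.

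\begin{lemma}\label{lem.gradient}
Let $Z=e^{-H}(\hat f,\nabla\hat f)\colon\CC^d\to\CC^{d+1}$. Almost surely $1/|Z|$ is moderate.
\end{lemma}

\begin{proof}
Up to a deterministic term, a real-linear functional of $(\hat f,\nabla\hat f)(z)$ is the pairing of $G$ with $\chi\Re(l(\xi)e^{2\pi iz\cdot\xi})$, where $l$ is a complex affine function. Normalize the coefficients of $l$ to have norm one. The standard deviation of the pairing is the $H^{-s}$ norm of this function.

Fix $\epsilon>0$. There are finitely many bump functions $\psi\ge0$, compactly supported in the interior of $S$, such that for each $z$ one of them satisfies $-2\pi\xi\cdot\Im z\ge H(z)-\epsilon|\Im z|$ on its support. With $a=\Re z$, test against
$$\psi\chi^{-1}e^{2\pi\xi\cdot\Im z}\Re(le^{2\pi ia\cdot\xi}).$$
The $H^s$ norm of this test function is at most $C_\epsilon\br z^{s+1}e^{-H(z)+\epsilon|\Im z|}$, and the pairing equals $\int\psi\,(\Re(le^{2\pi ia\cdot\xi}))^2$.

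As a real quadratic form in $l$, this integral is real analytic in $a$, is positive definite for $a\ne0$, and has a positive definite limit as $a\to\infty$. By {\L}ojasiewicz's inequality it is at least $c_\epsilon\min(1,|a|)^{C_\epsilon}$. For $a=0$ it is positive definite on real $l$. We conclude the following.
\begin{enumerate}
\item For $z\in i\R^d$, a fixed projection of $Z(z)$ to $\R^{d+1}$ has a probability density bounded by a moderate function of $z$.
\item If $w_0$ is moderate, then on $\{|\Re z|\ge1/w_0(z)\}$ the vector $Z(z)\in\R^{2d+2}$ has a density bounded by a moderate function of $z$.
\end{enumerate}

In both cases the dimension of the target exceeds the real dimension $e$ of the source. Consider the part of the source in a unit cube centered at a lattice point $z_0$. A union bound over a net of mesh $t/L$ shows that, for $t\le1\le L$,
$$\mathbb P\big(Z\text{ is $L$-Lipschitz and }\inf|Z|<t\text{ on this set}\big)\le t\,L^e\,w(z_0),$$
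with $w\ge1$ moderate. Almost surely we may take $L=\br{z_0}^{C+1}$ in all but finitely many cubes. Put $t=\br{z_0}^{-2d-1}L^{-e}/w(z_0)$ and apply the Borel--Cantelli lemma. Letting $t\to0$ shows that the infimum is almost surely positive in the remaining cubes. So in both cases $1/|Z|$ is almost surely bounded by a constant times a deterministic moderate function.

By the Lipschitz estimate, the bound on $i\R^d$ extends to $\{|\Re z|\le1/(jw_1(z))\}$, for a deterministic moderate $w_1$ and a random integer $j$. Case (2), applied to the countably many functions $jw_1$, covers the rest of $\CC^d$.
\end{proof}

\begin{proposition}\label{prop.connected}
Almost surely $\nabla\hat f$ does not vanish on the zero set $\mathcal N$ of $\hat f$ in $\CC^d$, and $\mathcal N$ is connected.
\end{proposition}

\begin{proof}
The first statement follows from Lemma~\ref{lem.gradient}. Suppose that $\mathcal N$ is the disjoint union of non-empty closed sets $\mathcal N_0$ and $\mathcal N_1$, and put $d_i(z)=\dist(z,\mathcal N_i)$.

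\emph{Step 1: a cutoff function.} There is a moderate $w\ge1$ with the following property. For each $z_0$, the function $F=e^{-H(z_0)}\hat f$ has first and second derivatives bounded by $w=w(z_0)$ on the unit ball about $z_0$, and $|F(z_0)|+|\nabla F(z_0)|\ge1/w$.

Suppose that $|F(z_0)|\le cw^{-3}$, with $c$ a small constant. By the implicit function theorem, $F$ has a zero within distance $4w|F(z_0)|$ of $z_0$, and all its zeros within distance $cw^{-2}$ of $z_0$ lie on one connected graph. After enlarging $w$, it follows that
$$d_0+d_1\ge1/w,\qquad|\hat f|\ge e^H\min(1,d_0,d_1)/w\qquad\text{on }\CC^d .$$
Let $\kappa=\vartheta(d_0/(d_0+d_1))$, where $\vartheta$ is smooth and equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Then $\kappa$ is locally Lipschitz and equals $i$ near $\mathcal N_i$ for $i=0,1$. The $(0,1)$-form $\omega=\bar\partial\kappa/\hat f$ vanishes near $\mathcal N$ and is $\bar\partial$-closed. By the displayed bounds, $e^H|\omega|$ is moderate.

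\emph{Step 2: solving $\bar\partial u=\omega$.} Write $z=(z_1,z')$, and let $\xi$ be an interior point of the convex hull of $S$. The form $\omega^\xi=e^{2\pi i\xi\cdot z}\omega$ satisfies $|\omega^\xi|\le C\br z^Ce^{-2c|\Im z|}$, with $c>0$ locally uniform in $\xi$. For $0<\epsilon\le c$, choose an entire function $\theta$ on $\CC$ with $\theta(0)=1$ and $|\theta(\lambda)|\le C_J\br\lambda^{-J}e^{\epsilon|\Im\lambda|}$ for all $J$. Then $\theta(\lambda)/(\pi\lambda)$ is a fundamental solution of $\partial/\partial\bar\lambda$. Let $\omega_1^\xi$ be the coefficient of $d\bar z_1$ in $\omega^\xi$, and put
$$u(z)=e^{-2\pi i\xi\cdot z}\int_\CC\frac{\theta(\lambda)}{\pi\lambda}\,\omega_1^\xi(z_1-\lambda,z')\,dA(\lambda).$$
Since $\omega^\xi$ is closed, integration by parts (after mollifying $\omega^\xi$) gives $\bar\partial u=\omega$. The bounds on $\theta$ and $\omega^\xi$ give
\begin{equation}\label{eq.ubound}
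|u(z)|\le C\br z^C\exp\big(2\pi\xi\cdot\Im z+\epsilon|\Im z_1|-c|\Im z'|\big).
\end{equation}

Let $\tilde u$ be the solution obtained from a nearby point $\tilde\xi$ and any admissible $\tilde\theta$. Then $e^{2\pi i\xi\cdot z}(u-\tilde u)$ is entire. For fixed $z_1$ it has polynomial growth in $z'$ and decays exponentially in $\Im z'$, so it vanishes. Here we use $d\ge2$. Thus $u$ does not depend on $\xi$ or $\theta$.

Given $\epsilon$, finitely many $\xi$ suffice to make $\min_\xi2\pi\xi\cdot\Im z\le-H(z)+\epsilon|\Im z|$ for all $z$. So \eqref{eq.ubound} shows that $e^H|u|$ is moderate.

\emph{Step 3: the contradiction.} The function $\Theta=\kappa-\hat fu$ is entire, and $|\Theta|$ is moderate. By the Paley--Wiener--Schwartz theorem it is the Fourier transform of a distribution supported at the origin, so it is a polynomial. It equals $0$ on $\mathcal N_0$ and $1$ on $\mathcal N_1$. Hence the non-zero polynomial $\Theta(1-\Theta)$ vanishes on $\mathcal N$.

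Choose $a\in\R^d$ at which the top-degree part of this polynomial is non-zero. Then $\dist(\lambda a,\mathcal N)\ge1$ for all large $\lambda\in\CC$. By Step 1, $|\hat f(\lambda a)|\ge\br\lambda^{-C}e^{c|\Im\lambda|}$ for these $\lambda$. So for a suitable polynomial $q\ne0$, the function $q(\lambda)/\hat f(\lambda a)$ is entire, has polynomial growth, and decays exponentially in $\Im\lambda$. It must then vanish identically, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(iii)]
Let $g$ be a competitor supported in $S^\varepsilon$. By Proposition~\ref{prop.sayre},
$$\hat f(z)\hat f(-z)=\hat g(z)\hat g(-z)\qquad\text{on }\CC^d .$$
By Proposition~\ref{prop.connected}, $\mathcal N$ is a connected complex manifold. So one of $\hat g(z)$ and $\hat g(-z)$ vanishes identically on it. Reflecting $g$ if necessary, we assume that $\hat g(z)$ does. Since $\nabla\hat f\ne0$ on $\mathcal N$, the quotient $q=\hat g/\hat f$ is entire, and $q(z)q(-z)=1$.

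The functions $\log|\hat f|$ and $\log|\hat g|$ are subharmonic and bounded above by $C\br z$. So their absolute values have mean $O(R)$ on the ball of radius $R$ about the origin. Their difference $\log|q|$ is harmonic, and it is therefore affine. Hence $q(z)=\alpha e^{2\pi ic\cdot z}$ with $c\in\CC^d$ and $\alpha^2=1$. Since $|q|=1$ on $\R^d$, the vector $c$ is real. Thus $g=\pm f(\cdot-c)$.
\end{proof}

\section{Future directions}
In a real crystal neighboring molecules touch. For such envelopes we recover the envelope and the local relative phases of the Wilson field. Our proof of exact uniqueness, however, uses the Fourier transform of a single molecule, and it would be valuable to remove the hypothesis of isolation from Theorem~\ref{thm.main}(iii). We also leave open whether a competitor of the same volume can have a disconnected support, and whether exact uniqueness fails when $|S|>1/2$. The ellipsoids enter the proof through Lemmas~\ref{lem.slices} and~\ref{lem.pins}, and we expect the results to hold for much more general shapes. Finally, Corollary~\ref{cor.local} is not constructive. A bound on the size of the window $\Lambda$ would be a first step toward a provably efficient phasing method for crystals that are more than half solvent.

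\end{document}
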